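# Hamiltonian Monte Carlo for Gaussian sampling: tight bounds and a coin flip

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apers, Gribling and Szilágyi stated that leapfrog Hamiltonian Monte Carlo (HMC) with long and random integration times samples a $d$-dimensional Gaussian with condition number $\kappa$ using $\widetilde O(\sqrt\kappa\, d^{1/4}\log(1/\varepsilon))$ gradient queries, and they expected this to be tight. We prove a matching lower bound. It allows the step size and the selected point of the trajectory to depend arbitrarily on the state, and so it also covers the No-U-Turn Sampler.

We then show that their algorithm does not attain this bound at high precision: its optimally tuned cost is $\Theta(\sqrt\kappa\, d^{1/4}\log^{5/4}(1/\varepsilon))$. One more random bit per trajectory closes the gap. If a fair coin decides whether the integrator starts with a kick or with a drift, then Metropolis-adjusted HMC has a constant spectral gap at step size of order $d^{-1/4}$. It mixes from every starting point, with no unadjusted warm-up.

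## 1 Introduction and main results

Hamiltonian Monte Carlo [DKPR87] is a standard method for sampling from a density $e^{-f(x)}$ on $\mathbb R^d$ with queries to $f$ and $\nabla f$. Most implementations draw a Gaussian velocity, follow a trajectory of the leapfrog integrator, and move to a point of that trajectory. They differ in how they choose the step size and the point. In this work we determine how much these choices can achieve on Gaussian targets.

Let $f(x)=\frac12x^\top Bx$, where $B$ is unknown and we are given bounds $\alpha I\preceq B\preceq\beta I$. Write $\kappa=\beta/\alpha$. Apers, Gribling and Szilágyi [AGS22] use random integration times of order $1/\sqrt\alpha$ in a *two-phase algorithm*: an unadjusted chain produces a warm start, and a Metropolis-adjusted chain removes the bias. They state a complexity of $\widetilde O(\sqrt\kappa\,d^{1/4}\log(1/\varepsilon))$ for error $\varepsilon$ in total variation, and they expect that the leapfrog integrator cannot do better.

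Our first result confirms this for a large class. A *leapfrog sampler* is a Markov chain that preserves the target, and that in each iteration draws a fresh velocity and moves along a leapfrog trajectory. It may choose the step size and the number of steps after seeing the position, the velocity and even $B$.

**Theorem** (informal version of Theorem 3.5). *There is a Gaussian with condition number $\kappa$ on which every leapfrog sampler needs*
$$\Omega\big(\sqrt\kappa\,d^{1/4}/\log^{1/4}(\kappa d)\big)$$
*steps to mix from some warm start. For lazy reversible samplers, the bound gains a factor $\log(1/\varepsilon)$. The denominator can be dropped if the number of steps computed in an iteration is chosen independently of the state.*

The class contains Metropolis-adjusted HMC with any distribution of step sizes and integration times. It also contains windowed and multinomial HMC [Nea94], the No-U-Turn Sampler (NUTS) [HG14], delayed rejection HMC [MBC24], and NUTS with a locally chosen step size [BCKM24].

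Our second result corrects the dependence on $\varepsilon$ stated in [AGS22].

**Theorem** (informal version of Theorem 4.3). *For $\log d\lesssim\log(1/\varepsilon)\le d$, the optimally tuned two-phase algorithm has cost*
$$\Theta\big(\sqrt\kappa\,d^{1/4}\log^{5/4}(1/\varepsilon)\big).$$
*The lower bound already holds for an isotropic Gaussian.*

The $\widetilde O$ of [AGS22] hides powers of $\log\log(1/\varepsilon)$, whereas the step size in their Theorem 4.12 leads to a factor $\log^{3/2}(1/\varepsilon)$. Their statement is unaffected when $\varepsilon=1/\mathrm{poly}(d)$. For $\kappa=1$ and $\varepsilon=e^{-d}$, however, it gives $\widetilde O(d^{5/4})$, and the true cost is $\Theta(d^{3/2})$.

The loss comes from rejections at points closer to the mode than a typical sample. The same effect makes Metropolis-adjusted HMC slow from a cold start. Our third result removes it by randomizing between the two usual forms of the leapfrog integrator, velocity Verlet and position Verlet.

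**Theorem** (informal version of Theorem 5.3). *If a fair coin chooses the form of the integrator for each trajectory, then Metropolis-adjusted HMC with random integration times reaches error $\varepsilon$ from any point $x$ using*
$$O\Big(\sqrt\kappa\,d^{1/4}\log\frac{d+f(x)}{\varepsilon}\Big)$$
*gradient queries. Its spectral gap is at least an absolute constant.*

There are no hidden logarithms, and the parameters of the chain depend on neither $x$ nor $\varepsilon$. From warm starts, the chain matches our lower bound up to a constant factor.

### 1.1 Background and prior work

The $d^{1/4}$ scaling goes back to calculations of the acceptance probability for Gaussian and product targets [KP91, BPRSS13]. The closest non-asymptotic lower bound is due to Lee, Shen and Tian [LST21]. They prove a relaxation cost of $\widetilde\Omega(\kappa\sqrt d)$ when the step size and the number of steps are fixed, so their bound does not apply to random integration times. For Metropolis-adjusted HMC with random times, Bou-Rabee [Bou26, Prop. B.1] shows that the factor $\sqrt\kappa$ is necessary on Gaussians. We know of no earlier bound that gives the product $\sqrt\kappa\,d^{1/4}$ for state-dependent rules. Our proof uses concentration on spherical shells, which Bou-Rabee and Oberdörster [BO24] used for upper bounds on NUTS.

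Recent upper bounds go beyond Gaussians under smoothness assumptions on the Hessian. Oberdörster [Obe26] obtains the scaling $\sqrt\kappa\,d^{1/4}$ for an adjusted kinetic Langevin chain, from warm or typical starts and with a factor $\log^{3/2}(1/\varepsilon)$. Zhang, Altschuler and Chewi [ZAC26] identify the $\sqrt d$ cost of adjusted HMC from a cold start as the main bottleneck. Like [AGS22], they avoid it with an unadjusted phase. Our chain is Metropolis-adjusted throughout.

The formulas for the two forms of the integrator on a harmonic oscillator are classical, and the forms are compared in [BCS14, BS18]. The new observation is an inequality: at *every* state, one of the two energy errors is small or negative.

Finally, a polynomial lower bound in $d$ requires some restriction on the algorithm. Krylov methods sample Gaussians to constant accuracy with $O(\sqrt\kappa\log d)$ queries [CDLLN23], and the BAOAB scheme has no bias in the position on Gaussians [LM13]. Our class excludes partial refreshment, preconditioning, other integrators, and step sizes that change within a trajectory as in [BCKL25].

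### 1.2 Organization and proof overview

Section 2 collects preliminaries. Section 3 proves the general lower bound. A large step size distorts the norm of the position in a large eigenspace, unless the trajectory stops at a resonance. We choose nearby frequencies that cannot all resonate once the slowest coordinates have moved.

Section 4 treats the two-phase algorithm. For an isotropic target, the distance to the mode is a stochastically monotone chain. This turns a bound on the acceptance probability at two radii into a lower bound on the total variation distance.

Section 5 analyzes the coin flip. We show that the chain contains a constant fraction of an idealized HMC step, up to a small error that is uniform over all states.

## 2 Problem definition and preliminaries

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 Gaussian sampling

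All algorithms below are invariant under rotations and translations. We therefore take $B=\mathrm{diag}(\omega_i^2)$, and we rescale so that $\beta=1$. We write
$$a=\sqrt\alpha=\kappa^{-1/2},\qquad N_*=\sqrt\kappa\,d^{1/4}.$$
The analysis uses the coordinates $q_i=\omega_ix_i$. In these, the target is $\pi=\mathcal N(0,I_d)$ and the Hamiltonian is $\mathcal H(q,v)=\frac12\|q\|^2+\frac12\|v\|^2$. For functions, $\|\cdot\|_\pi$ and $\langle\cdot,\cdot\rangle_\pi$ refer to $L^2(\pi)$.

Let $\nu=\bigotimes_i\mathcal N(m_i,u_i)$ with $|u_i-1|\le\frac12$. Direct integration gives
$$\Big\|\frac{d\nu}{d\pi}\Big\|_\pi^2=\prod_i\frac{e^{m_i^2/(2-u_i)}}{\sqrt{1-(u_i-1)^2}}\le\exp\Big(\sum_i\big[(u_i-1)^2+2m_i^2\big]\Big).\tag{2.1}$$
We combine this with $\|\nu-\pi\|_{\rm TV}\le\frac12(\|d\nu/d\pi\|_\pi^2-1)^{1/2}$.

For independent $z,z'\sim\mathcal N(0,I_D)$ and $t\ge0$, we have
$$\mathbb P\big[\,|\|z\|-\sqrt D|\ge t\,\big]\le2e^{-t^2/2},\tag{2.2}$$
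$$\mathbb P\Big[\sup_{b_1^2+b_2^2=1}\big|\|b_1z+b_2z'\|-\sqrt D\big|\ge\sqrt2+t\Big]\le2e^{-t^2/2}.\tag{2.3}$$
The first is the Chernoff bound for a chi-squared variable. The second is the bound on the extreme singular values of a Gaussian matrix [DS01, Thm. II.13].

### 2.2 Markov chains on $\mathbb R^d$

Let $M$ be a kernel that preserves $\pi$. We write $\mu M^K$ and $M^K_x$ for the distribution after $K$ steps from a distribution $\mu$ or a point $x$. For a transition $(q,q')$ with $q\sim\pi$, define
$$\mathcal E(g)=\tfrac12\mathbb E\big(g(q')-g(q)\big)^2,\qquad \mathrm{flow}_M(S)=\mathbb P[q\in S,\ q'\notin S].$$
The spectral gap of a reversible kernel is $\gamma=\inf_g\mathcal E(g)/\mathrm{Var}_\pi(g)$. A *lazy* chain does nothing with probability $1/2$. A lazy reversible kernel is positive semidefinite, and it contracts mean-zero functions in $L^2(\pi)$ by a factor $1-\gamma$.

We use two known results for lazy reversible kernels.

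- **Cheeger's inequality** [LS88]. If $\mathrm{flow}_M(S)\ge\Phi\pi(S)$ whenever $\pi(S)\le\frac12$, then $\gamma\ge\Phi^2/8$.
- **The $s$-conductance bound** [LS93]. Let $0<s<\frac12$. Suppose that $\mathrm{flow}_M(S)\ge\Phi\pi(S)$ whenever $s<\pi(S)\le\frac12$, and that $|\mu(S)-\pi(S)|\le h$ whenever $\pi(S)\le s$. Then $\|\mu M^K-\pi\|_{\rm TV}\le h+\frac hs(1-\Phi^2/2)^K$.

### 2.3 The two forms of the leapfrog integrator

A *kick* of length $h$ is the update $v\leftarrow v-h\nabla f(x)$, and a *drift* is $x\leftarrow x+hv$. A leapfrog step of size $\delta$ has one of two forms, which we index by $\sigma=\pm1$.

- **Kick-first** ($\sigma=+1$, the form used in [AGS22]): kick $\delta/2$, drift $\delta$, kick $\delta/2$.
- **Drift-first** ($\sigma=-1$): drift $\delta/2$, kick $\delta$, drift $\delta/2$.

In either form, $n$ steps use at most $n+1$ gradient queries.

On $(q_i,v_i)$, a step acts by a matrix of determinant one with both diagonal entries equal to $1-\delta^2\omega_i^2/2$. If $\delta\omega_i<2$, put
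$$\xi_i=\delta^2\omega_i^2/4,\qquad\varphi_i=2\arcsin(\delta\omega_i/2),\qquad\chi_i=(1-\xi_i)^{-\sigma/2}.$$
Multiplying out the three updates shows that $n\in\mathbb Z$ steps act by
$$\begin{bmatrix}q_i'\\v_i'\end{bmatrix}=\begin{bmatrix}\cos n\varphi_i&\chi_i\sin n\varphi_i\\-\chi_i^{-1}\sin n\varphi_i&\cos n\varphi_i\end{bmatrix}\begin{bmatrix}q_i\\v_i\end{bmatrix}.\tag{2.4}$$
This map conserves $\chi_i^{-2}q_i^2+v_i^2$. The energy error $\Delta_\sigma=\mathcal H(q',v')-\mathcal H(q,v)$ is therefore
$$\Delta_+=\frac12\sum_i\xi_i(q_i'^2-q_i^2),\qquad\Delta_-=-\frac12\sum_i\frac{\xi_i}{1-\xi_i}(q_i'^2-q_i^2).\tag{2.5}$$

For $\delta\le1$, the number of steps in [AGS22] is uniform on
$$\mathcal T=\{n\in\mathbb N:n\delta<10\pi/a\},\qquad\text{so that}\quad 30\le a\delta|\mathcal T|\le33.$$
Let $P_n$ be the idealized kernel $q_i'=\cos(n\varphi_i)q_i+\sin(n\varphi_i)u_i$ with $u\sim\mathcal N(0,I_d)$. Let $P$ be its average over $n\in\mathcal T$. The following is an $L^2$ version of the non-resonance argument in [AGS22].

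**Lemma 2.1.** *If $\delta\le1$ and $n$ is uniform on $\mathcal T$, then $\mathbb E\cos^2(n\varphi_i)\le9/16$ for all $i$. Moreover, $\mathrm{flow}_P(S)\ge\frac14\pi(S)\pi(S^c)$ for all measurable $S$.*

*Proof.* We have $|\sum_{n\in\mathcal T}\cos2n\varphi_i|\le1/\sin\varphi_i$ and $\sin\varphi_i=\delta\omega_i\sqrt{1-\xi_i}\ge a\delta\sqrt3/2$. This gives the first claim.

The products of Hermite polynomials form an orthogonal eigenbasis of $P$, with eigenvalues $\mathbb E\prod_i\cos^{k_i}(n\varphi_i)$. For $k\ne0$ these are at most $\max_i\mathbb E|\cos n\varphi_i|\le3/4$ in absolute value. So $P$ has gap at least $1/4$, and we apply this to the indicator of $S$. ∎

## 3 A lower bound for all leapfrog samplers

**Definition 3.1.** A *leapfrog sampler* is a kernel $M$ that preserves $\pi$ and has the following form.

1. Draw $v\sim\mathcal N(0,I_d)$.
2. Choose $(\sigma,\delta,n)\in\{\pm1\}\times(0,\infty)\times\mathbb Z$ by any measurable randomized rule, which may depend on $q$, $v$ and $B$.
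3. Move to the position reached from $(q,v)$ by $n$ leapfrog steps of form $\sigma$ and size $\delta$.

A rejection corresponds to $n=0$, in which case we set $\delta=1$. We charge only $1+|n|$ for an iteration, so all work spent on discarded points is free. With $N$ the mean of this cost at stationarity, we put
$$\Gamma=\frac N{N_*}\log^{1/4}\Big(e+\frac{N_*}N\Big).$$

We say that a sampler has an *oblivious budget* if it first draws a number $N'$ independently of $(q,v)$, and then runs a leapfrog sampler with $1+|n|\le N'$. For such a sampler we charge $N'$, and we instead put $N=\mathbb EN'$ and $\Gamma=N/N_*$. This case includes Metropolis-adjusted HMC with any fixed distribution on the form, the step size and the number of steps.

### 3.1 The hard instance

Let $d\ge10$ and $16\le\kappa\le e^{\sqrt d}$. Put $J=\lfloor\log_2(d/4)\rfloor$. We divide the coordinates into blocks of equal frequency.

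| Block | Frequency | Size |
|---|---|---|
| slow block $S$ | $a$ | $\lceil d/5\rceil$ |
| $I_0$ | $1/4$ | $\lfloor d/4\rfloor$ |
| $I_j$ for $1\le j\le J$ | $1/4+2^{-j}a$ | $\lfloor2^{-j}d/4\rfloor$ |
| fast block | $1$ | the rest, at least $d/5$ |

The condition number is exactly $\kappa$, and $|I_j|\ge2^{-j}d/8$ for $0\le j\le J$.

In what follows we consider one iteration with $q\sim\pi$. The only property of the selection rule that we use is that the new position $q'$ also has distribution $\pi$. On each block $I$ we have $q_I'=b_1q_I+b_2v_I$, where the scalars $b_1,b_2$ depend on $(\sigma,\delta,n)$.

**Lemma 3.2.** *For each block $I$ there is a random variable $Z_I$ with $\mathbb P[Z_I\ge t]\le11e^{-t^2/4}$ for all $t\ge0$, such that $r=(b_1^2+b_2^2)^{1/2}$ satisfies*
$$|r-1|\sqrt{|I|}\le(1+r)Z_I.$$

*Proof.* Let $Z_I$ be the larger of $\big|\|q_I'\|-\sqrt{|I|}\big|$ and the supremum in (2.3) for $(q_I,v_I)$. Then $\|q_I'\|$ is within $Z_I$ of $\sqrt{|I|}$, and within $rZ_I$ of $r\sqrt{|I|}$. This proves the inequality.

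By (2.2) and (2.3), for $t\ge\sqrt2$ we have $\mathbb P[Z_I\ge t]\le4e^{-(t-\sqrt2)^2/2}\le11e^{-t^2/4}$. For smaller $t$ the bound is trivial. ∎

### 3.2 Bounding the motion of the slow block

Let $\theta=a|n|\delta$. Up to a constant factor, this is the angle through which the slow block turns.

**Lemma 3.3.** *We have $\mathbb P[\delta>3]\le11e^{-d/80}$ and $\mathbb E\big[\min\{1,\theta^2\}\mathbf 1_{\delta\le3}\big]\le C\Gamma$.*

*Proof.* If $\delta>3$, then $n\neq0$. On the fast block, $b_1$ is the Chebyshev polynomial $T_{|n|}(1-\delta^2/2)$, so $r\ge3$. Lemma 3.2 then gives $Z_I\ge\frac12\sqrt{d/5}$, which proves the first claim.

Now let $\delta\le3$, and write $\psi_j$ for the angle $\varphi_i$ on block $I_j$. On these blocks $\delta^2/64\le\xi_i\le9/16$. By (2.4), we have $(1+r)^2\le7$ and
$$|r^2-1|=|\chi_i^2-1|\sin^2n\psi_j\ge\frac{\delta^2}{64}\sin^2n\psi_j.$$
Put $Y=\max_{0\le j\le J}2^{-j/2}Z_{I_j}$. A union bound gives $\mathbb P[Y\ge t]\le Ce^{-t^2/4}$. Lemma 3.2 gives $\delta^2\sin^2n\psi_j\le C2^jY/\sqrt d$ for all $j$. Since $|\sin(s-t)|\le|\sin s|+|\sin t|$, we obtain
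$$\delta\,|\sin n(\psi_j-\psi_0)|\le C2^{j/2}\sqrt Y\,d^{-1/4}\qquad(1\le j\le J).\tag{3.1}$$
On $[0,\frac12]$, the derivative of $\omega\mapsto2\arcsin(\delta\omega/2)$ lies in $[\delta,2\delta]$. Hence
$$2^{-j}\theta\le|n|(\psi_j-\psi_0)\le2^{1-j}\theta.$$

Let $j$ be the least positive integer with $2^{-j}\theta\le\frac12$. Then $2^j\le4\max\{1,\theta\}$. If $j\le J$, the sine in (3.1) is at least $2^{-j-1}\theta$ in absolute value, and so
$$\delta\theta\le C\max\{1,\theta^2\}\sqrt Y\,d^{-1/4}.$$
Multiplying by $a|n|/\max\{1,\theta^2\}$ gives
$$\min\{1,\theta^2\}\le\frac{C|n|(1+\sqrt Y)}{N_*}.\tag{3.2}$$
If $j>J$, then $3a|n|\ge\theta>2^{J-1}\ge d/16$, and (3.2) holds as well.

Splitting according to whether $Y\le t$, the expectation in the lemma is at most
$$CN(1+\sqrt t)/N_*+Ce^{-t^2/4}.$$
Taking $t^2=4\log(e+N_*/N)$ gives $C\Gamma$. For an oblivious budget, the tail bound on $Y$ holds conditionally on $N'$. Then (3.2) directly gives $C\,\mathbb EN'/N_*$. ∎

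**Proposition 3.4.** *We have*
$$\mathbb E\|q_S'-q_S\|^2\le C|S|\Gamma,\qquad\mathbb E\big\|\mathbb E[q_S'-q_S\mid q]\big\|\le C\sqrt{|S|}\,\Gamma.$$

*Proof.* When $\delta\le3$, the coefficients on the slow block satisfy
$$|1-b_1|\le2\min\{1,\theta^2\},\qquad|b_2|\le\min\{2,4\theta\}.$$
Let $F$ be the event that $\delta>3$ or $\|q_S\|^2+\|v_S\|^2>8|S|$. By Lemma 3.3, (2.2) and $\kappa\le e^{\sqrt d}$,
$$\mathbb P[F]\le Ce^{-d/80}\le C/N_*^2\le C\Gamma^2.$$
Outside $F$ we have $\|q_S'-q_S\|^2\le C|S|\min\{1,\theta^2\}$. On $F$ we use Cauchy–Schwarz and $\mathbb E\|q_S\|^4=\mathbb E\|q_S'\|^4\le3|S|^2$. Together with Lemma 3.3, this proves the first bound.

For the second, write
$$q_S'-q_S=\mathbf 1_{\delta>3}(q_S'-q_S)+\mathbf 1_{\delta\le3}(b_1-1)q_S+\mathbf 1_{\delta\le3}b_2v_S.$$
By the same argument, the first two terms have expected norm at most $C\sqrt{|S|}\Gamma$.

For the third term, fix $q$ and a unit vector $u$. Then $u^\top v_S$ is a standard Gaussian. Splitting according to whether $|u^\top v_S|\le d^{1/4}$ gives
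$$\mathbb E[\mathbf 1_{\delta\le3}\,b_2\,u^\top v_S\mid q]\le12a\,d^{1/4}\,\mathbb E[|n|\mid q]+2e^{-\sqrt d/2}.$$
Take the supremum over $u$ and then the expectation over $q$. Since $e^{-\sqrt d/2}\le a$, the result is at most $14ad^{1/4}N=14\sqrt d\,N/N_*\le C\sqrt{|S|}\Gamma$. ∎

### 3.3 Mixing time

Call a distribution $\mu$ *warm* if $\frac12\pi\le\mu\le\frac32\pi$. In that case all $\mu M^k$ are warm, so $K$ iterations from $\mu$ have expected cost at least $KN/2$.

**Theorem 3.5** (Leapfrog samplers). *Let $d\ge10$, $16\le\kappa\le e^{\sqrt d}$ and $0<\varepsilon\le1/50$. Let $M$ be a leapfrog sampler for the Gaussian of Section 3.1. Suppose that $\|\mu M^K-\pi\|_{\rm TV}\le\varepsilon$ for every warm $\mu$. Then*
$$KN\ge\frac{c\,\sqrt\kappa\,d^{1/4}}{\log^{1/4}(\kappa d)}.$$
*If $M$ is lazy and reversible, the right side can be multiplied by $\log(1/\varepsilon)$. If $M$ has an oblivious budget, the denominator can be omitted in both bounds.*

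*Proof.* Since $N\ge1$, it suffices to prove $K\Gamma\ge c$, and $K\Gamma\ge c\log(1/\varepsilon)$ in the lazy reversible case.

We view $q_S$ as a vector-valued function on which $M$ acts. Telescoping, Jensen's inequality and Proposition 3.4 give
$$\mathbb E\|M^Kq_S-q_S\|\le K\,\mathbb E\|Mq_S-q_S\|\le CK\sqrt{|S|}\,\Gamma.$$
Hence some $i\in S$ has $\mathbb E|M^Kq_i-q_i|\le CK\Gamma$. For $\mu=(1+\frac12\operatorname{sign}q_i)\pi$ we get
$$\int q_i\,d(\mu M^K)=\tfrac12\langle\operatorname{sign}q_i,M^Kq_i\rangle_\pi\ge\tfrac12(0.79-CK\Gamma).$$
The density $h$ of $\mu M^K$ with respect to $\pi$ satisfies $|h-1|\le\frac12$ and $\int|h-1|\,d\pi\le2\varepsilon$. So the left side is at most $\|h-1\|_\pi\le\sqrt\varepsilon<0.15$. This proves $K\Gamma\ge c$.

Now let $M$ be lazy and reversible. For a mean-zero function $g$ with $|g|\le1$, put $\mu=(1+g/2)\pi$ and $\lambda=\langle g,Mg\rangle_\pi/\|g\|_\pi^2$. Jensen's inequality for the spectral measure of $g$ gives
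$$\|\mu M^K-\pi\|_{\rm TV}\ge\tfrac14\langle g,M^Kg\rangle_\pi\ge\tfrac14\|g\|_\pi^2\lambda^K.$$
By Proposition 3.4, some $i\in S$ has $\mathcal E(q_i)\le\Gamma':=C\Gamma$. We choose $g$ as follows.

- If $\Gamma'\le\frac16$, take $g=\sin q_i$. Then $\|g\|_\pi^2\ge\frac13$ and $\mathcal E(g)\le\Gamma'$, so $\lambda\ge1-3\Gamma'\ge e^{-7\Gamma'}$.
- Otherwise take $g=\mathbf 1_A-\frac14$ with $\pi(A)=\frac14$. Then $\|g\|_\pi^2=\frac3{16}$, and laziness gives $\lambda\ge\frac13\ge e^{-7\Gamma'}$.

In both cases $\varepsilon\ge\frac3{64}e^{-7K\Gamma'}$, which proves the claim. ∎

Proposition 3.4 also shows that every reversible leapfrog sampler has spectral gap at most $C\Gamma$. A constant gap therefore requires $N=\Omega(\sqrt\kappa\,d^{1/4})$, with no logarithmic loss even for state-dependent budgets.

## 4 The complexity of the two-phase algorithm

We now consider the algorithm of [AGS22], with step size in its range $\delta\le d^{-1/4}$. The unadjusted kernel $\hat Q$ takes $n$ kick-first steps, with $n$ uniform on $\mathcal T$. The kernel $Q$ is its lazy Metropolis-adjusted version. The algorithm applies $\hat Q$ for $K_0$ iterations and then $Q$ for $K$ iterations. Its expected number of queries is proportional to its *cost* $(K_0+K)|\mathcal T|$.

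By (2.4), $\hat Q$ is the kernel $P$ in the coordinates $q_i/\chi_i$. Its stationary distribution $\hat\pi$ has density
$$w(q)=\frac{d\hat\pi}{d\pi}(q)=\prod_i(1-\xi_i)^{1/2}e^{\xi_iq_i^2/2}.$$
By (2.5), the acceptance probability is $\min\{1,w(q)/w(q')\}$.

### 4.1 The radial chain

In this subsection $B=I$, which is a valid input for every $\alpha\le1$. We drop the index from $\xi$ and $\varphi$. By rotation invariance, $\rho=\|q\|^2$ evolves as a Markov chain.

**Lemma 4.1.** *Consider one non-lazy adjusted transition with $n$ steps.*

1. *For every $t$, the probability $\mathbb P[\rho'>t\mid\rho]$ is nondecreasing in $\rho$.*
2. *If $\rho\le d$, the probability of acceptance is at most $\exp\big(-\frac12(d-\rho)\xi\sin^2n\varphi\big)$.*

*Proof.* Both claims are trivial if $\sin n\varphi=0$. Otherwise the proposal is $z\sim\mathcal N(q\cos n\varphi,\tau^2I)$, with $\tau^2=\sin^2(n\varphi)/(1-\xi)$. Put $\zeta=\xi\tau^2$, and note that $1+\zeta-\cos^2n\varphi=\tau^2$. Completing the square gives
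$$\mathbb E\big[e^{-\xi(\|z\|^2-\rho)/2}g(z)\big]=m(\rho)\,\mathbb Eg(\tilde z),\qquad m(\rho)=(1+\zeta)^{-d/2}\exp\Big(\frac{\zeta\rho}{2(1+\zeta)}\Big),$$
for bounded $g$, where $\tilde z\sim\mathcal N\big(\frac{q\cos n\varphi}{1+\zeta},\frac{\tau^2}{1+\zeta}I\big)$.

Proposals that decrease $\rho$ are always accepted. Therefore
$$\mathbb P[\rho'>t\mid\rho]=\begin{cases}m(\rho)\,\mathbb P[\|\tilde z\|^2>t]&\text{if }\rho\le t,\\ \mathbb P[\|z\|^2>t]&\text{if }\rho>t.\end{cases}$$
The tail of a noncentral chi-squared distribution increases with its noncentrality, so both expressions are nondecreasing in $\rho$. For $\rho\le t$ the first is at most the second, because it counts only accepted proposals. This proves part 1.

The acceptance probability is at most $m(\rho)$. Part 2 now follows from $\log(1+\zeta)\ge\zeta/(1+\zeta)\ge\xi\sin^2n\varphi$. ∎

**Lemma 4.2.** *Let $2\sqrt d\le y\le d/6$. Then for all $K\ge0$,*
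$$\|\hat\pi Q^K-\pi\|_{\rm TV}\ge\frac{\xi y}{16}\exp\Big(-\frac{9y^2}d-\xi y-\frac{\xi^2d}2-\frac{22K}{\delta\sqrt y}\Big).$$

*Proof.* Put $\rho_1=d-2y$ and $\rho_2=d-y$. We first bound the acceptance probability at these two values.

We have $\delta\le\varphi\le2\delta$, and hence $|\mathcal T|\varphi\ge30$. So the points $n\varphi$ with $n\in\mathcal T$ are covered by at most $|\mathcal T|\varphi$ intervals $[k\pi-\frac\pi2,k\pi+\frac\pi2]$. On such an interval $|\sin t|\ge\frac2\pi|t-k\pi|$. Comparison with a Gaussian integral shows that the points in one interval contribute at most $1+3/(\varphi\sqrt A)$ to $\sum_ne^{-A\sin^2n\varphi}$.

Take $A=\xi y/2=\delta^2y/8$. By Lemma 4.1 and $\delta^2\sqrt y\le1$, the acceptance probability at $\rho_1$ and at $\rho_2$, averaged over $n$, is at most
$$\varphi+\frac3{\sqrt A}\le\frac{11}{\delta\sqrt y}=:p.$$

By reversibility, the density of $\hat\pi Q^k$ with respect to $\pi$ is $w_k=Q^kw$. The function $w$ is increasing in $\rho$, so by Lemma 4.1 every $w_k$ is nondecreasing in $\rho$. Put $g_k=w_k(\rho_2)-w_k(\rho_1)$.

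Couple the non-lazy transitions from $\rho_1$ and $\rho_2$ through their quantile functions. This coupling preserves their order, and both stay in place with probability at least $1-2p$. Including the lazy half of the step, we get
$$g_{k+1}\ge\tfrac12g_k+\tfrac12\max\{0,1-2p\}\,g_k\ge e^{-2p}g_k.$$
Using $\log(1-\xi)\ge-\xi-\xi^2$, the initial difference satisfies
$$g_0=w(\rho_1)(e^{\xi y/2}-1)\ge\frac{\xi y}2\,e^{-\xi y-\xi^2d/2}.$$

Monotonicity of $w_K$ also gives
$$2\|\hat\pi Q^K-\pi\|_{\rm TV}=\int|w_K-1|\,d\pi\ge g_K\min\{\pi(\rho\le\rho_1),\pi(\rho\ge\rho_2)\}.$$
By Chebyshev's inequality, $\pi(\rho\ge\rho_2)\ge\frac12$. Likewise $\nu(\rho\le\rho_1)\ge\frac12$ for $\nu=\mathcal N(0,(1-3y/d)I)$. Cauchy–Schwarz and (2.1) then give $\pi(\rho\le\rho_1)\ge\frac14e^{-9y^2/d}$. Combining these estimates proves the lemma. ∎

### 4.2 Matching bounds

**Theorem 4.3** (Two-phase HMC). *Let $L=\log(1/\varepsilon)$ satisfy $400\le L\le d$.*

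1. *Let $B=I$ and $\delta\le d^{-1/4}$. If the two-phase algorithm has error at most $\varepsilon$ from every $x$ with $f(x)\le8d$, then its cost is at least $\frac15\sqrt\kappa\,d^{1/4}L^{5/4}$.*
2. *For every $B$ and $x$, it reaches error $\varepsilon$ with $\delta^2=1/(10\sqrt{dL})$, $K_0=O(\log\frac{d+f(x)}\varepsilon)$ and $K=O(L)$. If $f(x)\le8d$ and $L\ge\log d$, the cost is $O(\sqrt\kappa\,d^{1/4}L^{5/4})$.*

*Proof of part 1.* By (2.2), $\hat\pi(f>8d)\le2e^{-2d}\le\varepsilon$. Averaging over $x\sim\hat\pi$ and using $\hat\pi\hat Q=\hat\pi$, we get $\|\hat\pi Q^K-\pi\|_{\rm TV}\le2\varepsilon$. Also $K_0+K\ge1$, since a point mass has error one.

Put $y=\sqrt{dL}/10$. If $\xi y\le L^{-2}$, then $1/\delta\ge L\sqrt y/2$, and a single iteration already costs at least $15\sqrt\kappa\,L\sqrt y$.

Otherwise we apply Lemma 4.2. Since $\xi\le1/(4\sqrt d)$, it gives
$$\frac{22K}{\delta\sqrt y}\ge L-\log(32L^2)-0.09L-\frac{\sqrt L}{40}-\frac1{32}\ge\frac L2.$$
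In both cases the cost is at least $\frac{30}{44}\sqrt\kappa\,L\sqrt y\ge\frac15\sqrt\kappa\,d^{1/4}L^{5/4}$. ∎

*Proof of part 2.* We follow the $s$-conductance argument of [AGS22], with a sharper concentration bound.

Given the step counts $n_k$ of the first phase, put $\Lambda_i=\prod_k\cos n_k\varphi_i$. In the coordinates $q_i/\chi_i$, the output of this phase is a product Gaussian with means $\Lambda_iq_i/\chi_i$ and variances $1-\Lambda_i^2$. By (2.1), it is $\varepsilon/4$-close to $\hat\pi$ whenever $V=\sum_i\Lambda_i^2(1+q_i^2)\le\varepsilon^2/16$. Lemma 2.1 gives $\mathbb EV\le(9/16)^{K_0}(d+2f(x))$. By Markov's inequality, the stated $K_0$ ensures $\|\hat Q^{K_0}_x-\hat\pi\|_{\rm TV}\le\varepsilon/2$.

For the second phase, note that $\xi_i\le1/(40\sqrt{dL})$. For $t=\pm20L$ we have $|t|\xi_i\le\frac12$, and so
$$\int w^t\,d\pi=\prod_i(1-\xi_i)^{t/2}(1-t\xi_i)^{-1/2}\le\exp\Big(t^2\sum_i\xi_i^2\Big)\le e^{L/4}.$$
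Let $E=\{\frac12\le w\le2\}$ and $s=\varepsilon/10$. By Markov's inequality, both $\pi(E^c)$ and $\hat\pi(E^c)$ are at most $3e^{L/4}2^{-20L}\le s/1000$. In particular, $|\hat\pi(S)-\pi(S)|\le2s$ whenever $\pi(S)\le s$.

Now let $s<\pi(S)\le\frac12$. Then $\hat\pi(S)\ge\pi(S)/3$ and $\hat\pi(S^c)\ge\frac15$. By Lemma 2.1, the flow of $\hat Q$ out of $S$ under $\hat\pi$ is at least $\pi(S)/60$. Off the diagonal we have
$$\pi(dq)\,Q(q,dq')=\tfrac12\min\Big\{\frac1{w(q)},\frac1{w(q')}\Big\}\,\hat\pi(dq)\,\hat Q(q,dq').$$
Restricting to $E\times E$ gives
$$\mathrm{flow}_Q(S)\ge\frac14\Big(\frac{\pi(S)}{60}-\frac{2s}{1000}\Big)\ge\frac{\pi(S)}{280}.$$
The $s$-conductance bound now gives $\|\hat\pi Q^K-\pi\|_{\rm TV}\le2s+2e^{-cK}$, which is at most $\varepsilon/2$ for some $K=O(L)$. The triangle inequality completes the proof. ∎

## 5 Metropolis-adjusted HMC with a coin flip

We change the kernel $Q$ only by making the form of the integrator random.

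> **Algorithm 1: Markov kernel $R$** (adjusted HMC with random time and random form)
>
> **Input:** $x\in\mathbb R^d$, step size $\delta=1/(4\sqrt\beta\,d^{1/4})$, and $\mathcal T=\{n\in\mathbb N:n\delta<10\pi/\sqrt\alpha\}$.
>
> 1. Independently draw $v\sim\mathcal N(0,I_d)$, a uniform $n\in\mathcal T$ and a uniform $\sigma\in\{\pm1\}$.
> 2. With probability $1/2$, return $x$.
> 3. Compute $(x',v')$ by $n$ leapfrog steps of form $\sigma$ from $(x,v)$.
> 4. Return $x'$ with probability $\min\{1,e^{\mathcal H(x,v)-\mathcal H(x',v')}\}$, and otherwise return $x$.

Both forms of the integrator are time-reversible and preserve volume. So $R$ is a lazy mixture of ordinary adjusted HMC kernels, and it is reversible with respect to $e^{-f}$ whether or not $f$ is quadratic.

### 5.1 A uniform bound on accepted moves

The two energy errors in (2.5) have opposite signs to leading order. This alone does not control them far from the mode, where the remainder is unbounded. The next lemma uses a weighted combination whose remainder has an upper bound independent of $q$.

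**Lemma 5.1.** *Fix any $q\in\mathbb R^d$, any $n\in\mathcal T$ and any measurable set $S$. Given that step 3 is reached, the probability that the proposal is accepted and lies in $S$ is at least*
$$\tfrac12\big(P_n(q,S)-0.02\big).$$

*Proof.* Put $u_i=\chi_iv_i$. By (2.4), the proposal is
$$q_i'(u)=\cos(n\varphi_i)q_i+\sin(n\varphi_i)u_i,$$
which is the same function of $u$ for both forms. We can thus regard both $\Delta_+$ and $\Delta_-$ as functions of $u$.

Let $\bar\xi=\delta^2/4=1/(64\sqrt d)$, so that $\xi_i\le\bar\xi$. By (2.5),
$$\Delta_++(1-\bar\xi)\Delta_-=\frac12\sum_i\xi_i\,\frac{\bar\xi-\xi_i}{1-\xi_i}\,(q_i'^2-q_i^2).$$
The weights in the sum lie in $[0,\bar\xi^2]$. By Cauchy–Schwarz, $q_i'^2\le q_i^2+u_i^2$. Hence the right side is at most $\frac12\bar\xi^2\|u\|^2$, and therefore
$$\min\{\Delta_+,\Delta_-\}\le\tfrac12\bar\xi^2\|u\|^2\qquad\text{for all }q\text{ and }u.\tag{5.1}$$

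Let $p_\pm$ be the density of $u$ given $\sigma=\pm1$, and let $p$ be the standard Gaussian density. We have $|\chi_i^2-1|\le1/(63\sqrt d)$, so (2.1) gives $\|p_\pm-p\|_{\rm TV}\le0.008$. By (5.1), the probability in the lemma is
$$\frac12\sum_\sigma\int\mathbf 1_S(q'(u))\min\{1,e^{-\Delta_\sigma}\}\,p_\sigma(u)\,du\ \ge\ \frac12\int\mathbf 1_S(q'(u))\,\tilde p(u)\,du,$$
where $\tilde p=\min\{p,p_+,p_-\}\,e^{-\bar\xi^2\|u\|^2/2}$. Finally, $\tilde p\le p$ and
$$\int(p-\tilde p)\le0.016+\tfrac12\bar\xi^2d\le0.02.$$
Since $\int\mathbf 1_S(q'(u))\,p(u)\,du=P_n(q,S)$, the claim follows. ∎

**Proposition 5.2.** *The spectral gap of $R$ is at least $\gamma_0=1/12800$.*

*Proof.* Let $\pi(S)\le\frac12$. We apply Lemma 5.1 to $S^c$, average over $n$, and integrate over $q\in S$. Together with Lemma 2.1 this gives
$$\mathrm{flow}_R(S)\ge\tfrac14\big(\mathrm{flow}_P(S)-0.02\,\pi(S)\big)\ge\frac{\pi(S)}{40}.$$
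The claim follows from Cheeger's inequality. ∎

### 5.2 Mixing time from an arbitrary point

A point mass has no density, so the spectral gap does not apply to it directly. Moreover, the acceptance decisions are correlated with the velocities. We handle both issues by summing over all patterns of decisions, of which there are only polynomially many in logarithmically many iterations.

**Theorem 5.3** (HMC with a coin flip). *For every $B$ with $\alpha I\preceq B\preceq\beta I$, every $x\in\mathbb R^d$ and every $0<\varepsilon\le\frac12$,*
$$\|R^K_x-\pi\|_{\rm TV}\le\varepsilon\qquad\text{whenever}\qquad K\ge C\log\frac{d+f(x)}\varepsilon.$$
*From a warm start, $K\ge C\log(1/\varepsilon)$ suffices. Each iteration uses $O(\sqrt\kappa\,d^{1/4})$ queries.*

*Proof.* The query bound follows from $|\mathcal T|\le33/(a\delta)$. The claim for warm starts follows from Proposition 5.2.

Now run $K_0$ iterations from $x$, whose coordinates we denote by $q$. Let $A\subseteq\{1,\dots,K_0\}$ be the set of iterations in which a proposal is accepted, and put
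$$\Lambda_i=\prod_{k\in A}\cos n_k\varphi_i.$$
By Lemma 5.1, given the past and $n_k$, iteration $k$ accepts with probability at least $0.245$. By Lemma 2.1, each iteration therefore multiplies $\Lambda_i^2$ by a factor with conditional mean at most $1-0.245\cdot\frac7{16}<0.9$.

Let $G$ be the event that $\sum_i\Lambda_i^2(1+q_i^2)\le\frac14$. Markov's inequality gives
$$\mathbb P[G^c]\le4\cdot0.9^{K_0}(d+2f(x))\le\varepsilon/2$$
for some $K_0=O(\log\frac{d+f(x)}\varepsilon)$.

Condition on all pairs $(n_k,\sigma_k)$, and fix a set $A_0\subseteq\{1,\dots,K_0\}$. Let $X_{A_0}$ be the point obtained by applying exactly the proposals in $A_0$, with the same velocities and no filter. On the event $A=A_0$, the chain ends at $X_{A_0}$.

Without conditioning on that event, $X_{A_0}$ is a product Gaussian. With $\Lambda_i$ computed from $A_0$, its means are $\Lambda_iq_i$ and its variances are
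$$u_i=\sum_{k\in A_0}(1-\xi_i)^{-\sigma_k}\sin^2(n_k\varphi_i)\prod_{l\in A_0,\ l>k}\cos^2(n_l\varphi_i).$$
Without the factors $(1-\xi_i)^{-\sigma_k}$, this sum telescopes to $1-\Lambda_i^2$. Hence $|u_i-1|\le\Lambda_i^2+1/(63\sqrt d)$. If $A_0$ satisfies the inequality defining $G$, then $|u_i-1|\le\frac12$ and
$$\sum_i\big[(u_i-1)^2+2\Lambda_i^2q_i^2\big]\le1.$$
By (2.1), the density of $X_{A_0}$ then has $L^2(\pi)$-norm at most $2$.

Let $\nu$ be the distribution of the chain after $K_0$ iterations, restricted to the event $G$. We sum the last bound over the at most $2^{K_0}$ admissible sets $A_0$, and average over the pairs $(n_k,\sigma_k)$. This gives
$$\|d\nu/d\pi\|_\pi\le2^{K_0+1}.$$
After $K_1$ further iterations, Proposition 5.2 yields
$$\|R_x^{K_0+K_1}-\pi\|_{\rm TV}\le\mathbb P[G^c]+2^{K_0}(1-\gamma_0)^{K_1}.$$
This is at most $\varepsilon$ once $K_1\ge C(K_0+\log(1/\varepsilon))$. ∎

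## 6 Conclusions and open questions

Among lazy reversible leapfrog samplers with oblivious budgets, the complexity of Gaussian sampling from warm starts is $\Theta(\sqrt\kappa\,d^{1/4}\log(1/\varepsilon))$ for $16\le\kappa\le e^{\sqrt d}$. Arbitrary adaptation to the state saves at most a factor of order $\log^{1/4}(\kappa d)$. The two-phase algorithm of [AGS22] misses the optimum by a factor of order $\log^{1/4}(1/\varepsilon)$ in the range of Theorem 4.3. A coin flip between the two forms of the integrator attains it, and also makes the unadjusted phase unnecessary.

We do not know whether a state-dependent rule can actually gain the factor $\log^{1/4}(\kappa d)$. It also remains open whether the coin flip helps beyond Gaussians. Algorithm 1 has the correct stationary distribution for general $f$, but inequality (5.1) uses that $f$ is quadratic.
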